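# A Short Analysis of Random Sampling for Sparsifying Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the matrix sparsification theorem of Arora, Hazan and Kale. The error bound follows from Hoeffding's lemma for a single coin, two one-dimensional Gaussian integrals, and the inequality $ab\le a^2/4+b^2$. It needs no net, volume estimate, union bound or entropy inequality.

The theorem is obtained in full and with explicit constants: for an $n\times n$ matrix and error parameter $\epsilon$, the error in spectral norm is at most $2\epsilon$ with probability at least $1-e^{-n}$.

## 1 Introduction

Iterative eigenvector algorithms access a matrix by multiplying it with vectors, so their cost is governed by its number of non-zero entries. It therefore pays to replace a dense matrix by a sparse one that is close to it in spectral norm. Achlioptas and McSherry [AM01] showed how to do this by sampling entries at random.

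Arora, Hazan and Kale [AHK06] proposed keeping the large entries and randomly rounding the small ones. The main step in their analysis is to bound the norm of the random error matrix $M$. A fixed direction is easy to handle, and the difficulty is that the direction which $M$ stretches most depends on $M$. Following Feige and Ofek [FO05], they count the points of a grid in the unit ball, show that these points control the norm, and take a union bound. The textbook argument [Ver18, Section 4.4] takes the same three steps with a $\frac14$-net.

One can also average over random test points, an idea that goes back at least to Salem and Zygmund [SZ54]. For matrices and tensors, versions of it appear in the work of Kozhasov and Tonelli-Cueto [KT22], Zhivotovskiy [Zhi24], Aden-Ali [Ade25], and Dartois and McKenna [DM26]. Two papers are closest to this one. Hsu, Kakade and Zhang [HKZ12] bound the norm of a random *vector* by averaging its moment generating function over a Gaussian. Liu, Power and Chen [LPC25] treat *matrices* by averaging over two spheres, one after the other, and estimate these averages through Bessel functions.

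This note shows that the Gaussian argument for vectors extends to matrices with one extra line. The obvious extension fails: testing $M$ against two Gaussian vectors $g,h$ leads to $\mathbb{E}\exp(c\|g\|^2\|h\|^2)$, which is infinite for every $c>0$. The remedy is to separate the length of one test vector from its direction, using the arithmetic-geometric mean inequality. This step, Lemma 2 below, is our contribution, and we are not aware of an earlier use of it for this purpose. The other ingredients are known, and we prove them as well.

## 2 Preliminaries

We write $\|x\|$ for the Euclidean norm of a vector, and $\|M\|=\max_{\|x\|=1}\|Mx\|$ for the spectral norm of a matrix. Recall that $\|M^\top\|=\|M\|$.

Throughout, $g$ is a vector of $n$ independent standard Gaussians, independent of the algorithm's coins, and $\hat g=g/\|g\|$ is its direction. For every $w\in\mathbb{R}^n$,

$$\mathbb{E}_g\, e^{w^\top g}=e^{\|w\|^2/2}\qquad\text{and}\qquad \mathbb{E}_g\, e^{\|g\|^2/4}=2^{n/2}. \tag{1}$$

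Both expectations factor over the coordinates, into the integrals $\frac{1}{\sqrt{2\pi}}\int e^{w_it-t^2/2}\,dt=e^{w_i^2/2}$ and $\frac{1}{\sqrt{2\pi}}\int e^{-t^2/4}\,dt=\sqrt2$ respectively.

We also use Hoeffding's lemma [Hoe63] for a single coin, whose short proof is in Appendix A. If $X\in\{0,1\}$ has mean $p$, then for every real $s$,

$$\mathbb{E}\, e^{s(X-p)}\le e^{s^2/8}. \tag{2}$$

## 3 Algorithm and Comparison of Proofs

Figure 1 shows the procedure of [AHK06]. Theorem 1 is their main theorem with the constants made explicit, and Section 4 contains its proof.

> **Procedure** SPARSIFY$(A,\epsilon)$
>
> Let $\tau=\epsilon/\sqrt n$. Independently for each non-zero entry $A_{ij}$:
>
> - if $|A_{ij}|>\tau$, set $\tilde A_{ij}=A_{ij}$;
> - otherwise, with probability $|A_{ij}|/\tau$, set $\tilde A_{ij}=\operatorname{sgn}(A_{ij})\,\tau$.
>
> Return $\tilde A$, with all remaining entries equal to $0$.

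Figure 1: The sampling procedure of Arora, Hazan and Kale.

**Theorem 1** *Suppose $A\in\mathbb{R}^{n\times n}$ has $N$ non-zero entries, $S=\sum_{ij}|A_{ij}|$, and $\epsilon>0$. Then* SPARSIFY *makes one pass over $A$, takes $O(N)$ time, and returns a matrix $\tilde A$ with the following properties.*

1. *With probability at least $1-e^{-\sqrt nS/\epsilon}$, at most $3\sqrt nS/\epsilon$ entries of $\tilde A$ are non-zero.*
2. *With probability at least $1-e^{-n}$, the error satisfies $\|A-\tilde A\|\le2\epsilon$.*

(The first item of the original statement has $\delta$ in place of $\epsilon$. This is a misprint, as Lemma 1 of that paper shows.)

The first item is routine, so we compare methods for the second. The matrix Bernstein inequality, used for sparsification by Drineas and Zouzias [DZ11], does not suffice. It loses a logarithmic factor, and does not give failure probability $e^{-\Omega(n)}$ at error $O(\epsilon)$.

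The table lists what the other methods use to handle the maximum over all directions. Most were developed for other random matrix or tensor models.

| Source | Method | Supporting work |
|---|---|---|
| [AHK06], [FO05] | union bound over a grid | volume of the ball, rounding lemma |
| [Ver18] | union bound over a net | construction of the net, packing bound, approximation lemma |
| [KT22] | random point near the maximizer | Lipschitz bound, volumes of geodesic balls |
| [Zhi24], [Ade25] | change of measure | entropy variational formula, choice of prior and posteriors, their relative entropy |
| [DM26] | high moments at random test vectors | moment comparison, Gamma function estimates |
| [LPC25] | exponential moments over spheres | bound on ratios of Bessel functions |
| This note | Gaussian integrals (1) | $ab\le a^2/4+b^2$ |

The shorter argument also gives a better constant. For every $t>0$ it yields

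$$\Pr\big[\|A-\tilde A\|\ge t\epsilon\big]\le\big(2e^{-t^2/2}\big)^n, \tag{3}$$

which is exponentially small already at $t=1.18$. The parameters suggested in [AHK06] lead to the constant $16$.

## 4 Analysis

The procedure performs a constant number of arithmetic operations and at most one coin toss for each non-zero entry of $A$. This gives the single pass and the running time.

Let $X_{ij}$ be the indicator of the event $\tilde A_{ij}\ne0$. These variables are independent, with means $p_{ij}=\min\{1,|A_{ij}|/\tau\}$.

**Lemma 1** *Let $\mu=\sqrt nS/\epsilon$. The number $K$ of non-zero entries of $\tilde A$ satisfies $\Pr[K>3\mu]\le e^{-\mu}$.*

PROOF: This is the usual Chernoff argument. Since $\sum_{ij}p_{ij}\le\mu$, we have $\mathbb{E}\,2^K=\prod_{ij}(1+p_{ij})\le e^{\mu}$. By Markov's inequality, $\Pr[K>3\mu]\le(e/8)^\mu\le e^{-\mu}$. □

We turn to the error. The next lemma is deterministic, and takes the place of the discretization.

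**Lemma 2** *Every matrix $M\in\mathbb{R}^{n\times n}$ satisfies*

$$e^{\|M\|^2/2}\le\mathbb{E}_g\Big[e^{\|g\|^2/4}\,e^{\|M\hat g\|^2}\Big].$$

PROOF: Choose a unit vector $u$ with $\|M^\top u\|=\|M\|$. By (1), the left side equals $\mathbb{E}_g\,e^{u^\top Mg}$, and

$$u^\top Mg\;\le\;\|g\|\cdot\|M\hat g\|\;\le\;\|g\|^2/4+\|M\hat g\|^2. \qquad\square$$

The direction $\hat g$ does not depend on $M$, so it remains only to treat a fixed direction. From now on let $M=(\tilde A-A)/\tau$. Then $M_{ij}=\operatorname{sgn}(A_{ij})(X_{ij}-p_{ij})$, where both sides vanish if $|A_{ij}|>\tau$. By independence and (2), for all $x,y\in\mathbb{R}^n$,

$$\mathbb{E}_M\,e^{x^\top My}=\prod_{ij}\mathbb{E}\,e^{x_iy_jM_{ij}}\le\prod_{ij}e^{x_i^2y_j^2/8}=e^{\|x\|^2\|y\|^2/8}. \tag{4}$$

Since $\mathbb{E}_M$ is a finite weighted sum, it can be exchanged with $\mathbb{E}_g$. The following is the vector argument found in [HKZ12].

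**Lemma 3** *Every fixed unit vector $y$ satisfies $\mathbb{E}_M\,e^{\|My\|^2}\le2^{n/2}$.*

PROOF: By (1) and (4),

$$\mathbb{E}_M\,e^{\|My\|^2}=\mathbb{E}_g\,\mathbb{E}_M\,e^{\sqrt2\,g^\top My}\le\mathbb{E}_g\,e^{\|g\|^2/4}=2^{n/2}. \qquad\square$$

PROOF OF THEOREM 1: The first item is Lemma 1. For the second, apply Lemma 2, then Lemma 3 with $y=\hat g$, and then (1):

$$\mathbb{E}_M\,e^{\|M\|^2/2}\le\mathbb{E}_g\Big[e^{\|g\|^2/4}\;\mathbb{E}_M\,e^{\|M\hat g\|^2}\Big]\le2^{n/2}\cdot2^{n/2}=2^n.$$

The event $\|A-\tilde A\|\ge t\epsilon$ is the event $\|M\|\ge t\sqrt n$, so Markov's inequality gives (3). At $t=2$, the failure probability is at most $(2/e^2)^n\le e^{-n}$. □

**Symmetric output.** The proof does not assume that $A$ is symmetric. If it is, and a symmetric $\tilde A$ is wanted, one can sample the entries with $i\le j$ and reflect them. Lemma 1 applied to these entries gives at most $6\mu$ non-zero entries in all, with probability at least $1-e^{-\mu}$.

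In this variant, the independent terms of $x^\top My$ have coefficients $x_iy_i$ and $x_iy_j+x_jy_i$ for $i<j$. Their squares sum to at most $2\|x\|^2\|y\|^2$. Hence $M/\sqrt2$ satisfies (4), and the same proof bounds the error by $2\sqrt2\,\epsilon$ with probability at least $1-e^{-n}$.

## 5 Conclusions

Both probabilistic guarantees of the Arora-Hazan-Kale theorem follow from Markov's inequality, applied to $\mathbb{E}\,2^K\le e^\mu$ and to $\mathbb{E}\,e^{\|M\|^2/2}\le2^n$. The second estimate uses the same Gaussian identity twice: once to pass from the matrix to a vector, and once to pass from the vector to a sum of independent scalars.

The sampling rule enters the error analysis only through (4). The proof therefore applies to any rounding scheme that satisfies this inequality, whether or not its entries are independent.

## A Hoeffding's Lemma

For completeness, we give the standard proof of (2).

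**Lemma 4** *If $X\in\{0,1\}$ has mean $p$, then $\mathbb{E}\,e^{s(X-p)}\le e^{s^2/8}$ for every real $s$.*

PROOF: The logarithm of the left side is $\phi(s)=\ln(1-p+pe^s)-ps$. Put $q=pe^s/(1-p+pe^s)$. Then $\phi'(s)=q-p$ and $\phi''(s)=q(1-q)\le\frac14$. Since $\phi(0)=\phi'(0)=0$, Taylor's theorem gives $\phi(s)\le s^2/8$. □
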